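# Lipschitz Spectral Layers Are Metric-Stable on Symmetric Spaces and Unstable under Chaotic Geodesic Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Intrinsic neural operators are built from spectral multipliers $m(\Delta_g)$ of the Hodge Laplacian, truncated at a cutoff $\Lambda$. Their robustness to changes of the metric $g$ is usually attributed to a bound on the slope of $m$. We ask whether a slope bound suffices uniformly in the cutoff, and find that the answer depends on the geodesic flow. On flat tori and all other compact symmetric spaces it suffices, for perturbations of any positive Hölder regularity. If the geodesic flow has a horseshoe, as it does for a $C^2$-open and dense set of metrics, it fails even along a fixed smooth conformal deformation: the stability constant grows at least like $\log\log\Lambda$. This loss begins exactly when multipliers may oscillate on spectral scales finer than $\sqrt\Lambda$. For perturbations measured in $C^0$, the constant has exact order $\log\Lambda$ at every metric. As a consequence, a closed surface carries a metric that is stable under smooth perturbations if and only if its Euler characteristic is nonnegative.

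## 1 Introduction

Many learning architectures on manifolds use functions of a Laplacian as their linear layers. Such a layer is specified by a function of one real variable, so it can be trained on one geometry and evaluated on another. This makes it important to know which properties of the function control the effect of changing the geometry.

The Gauge-Equivariant Intrinsic Neural Operators of Cheng [7] use truncated multipliers of the Hodge Laplacian on 1-forms. Section 5.3 of that paper bounds their variation by $C(\sup|m|+\sup|m'|)\|\tilde g-g\|_{C^r}$. The bound assumes a spectral gap at the cutoff and a controlled holomorphic extension of $m$, and $C$ depends on the cutoff and the gap. The supporting experiments compare constant metrics on a flat torus. Their Laplacians commute, so there a slope bound gives stability by the mean value theorem.

Earlier work points in both directions when the operators do not commute. Farforovskaya showed that Lipschitz functions need not be operator Lipschitz, and McIntosh and Kato showed this for $|x|$; see [1, 18]. For matrices the loss is logarithmic in the dimension [6, 12]. However, abstract counterexamples often disappear for differential operators. Calderón's commutator theorem [5] concerns the very function $|x|$. Axelsson, Keith and McIntosh [2] proved that bounded sectorially holomorphic functions of the Hodge–Dirac operator are Lipschitz under $L^\infty$ changes of the metric. In the learning literature, stability bounds for Lipschitz filters depend on the size of the graph [14], or restrict the variation of the filter on groups of nearby eigenvalues [20].

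We ask at which metrics a slope bound alone gives stability uniformly in the cutoff, and whether the flat torus is representative. To our knowledge this has not been studied. Consider multipliers supported in $[0,\Lambda]$ with $\Lambda|m'|\le1$ and $\Lambda^2|m''|\le J$, where $J=\infty$ is allowed. Let $K_r(g;\Lambda,J)$ be their worst Lipschitz constant at $g$, from the $C^r$ norm on metrics to the $L^2$ operator norm. We prove the following.

1. At every metric, $K_0\asymp\log(2+\min\{J,\Lambda\})$ (Theorem 4.5).
2. At every metric and for every $r>0$, $K_r\lesssim\log(2+\min\{J,\Lambda\}/\sqrt\Lambda)$ (Theorem 3.4).
3. On compact symmetric spaces, $K_r\asymp1$ for every $r>0$ (Theorem 3.5).
4. If the geodesic flow has a horseshoe, then $K_r\gtrsim\log(2+\min\{J/\sqrt\Lambda,\log\Lambda\})$ for every $r$ (Theorem 5.3).

None of these results needs a spectral gap or analyticity. The lower bounds come from a wave packet that travels along a geodesic and reads the perturbation as a signal in time. We construct signals against which a Lipschitz multiplier is unstable, and show that a chaotic flow can produce all of them from one smooth function.

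## 2 Problem Setup and Stability Constant

### 2.1 Geometric Setting

Let $(\mathcal M,g)$ be a closed connected smooth Riemannian manifold of dimension $d\ge2$. We write $\Delta_g=\mathrm d\delta+\delta\mathrm d$ for the Hodge Laplacian and $L$ for its restriction to functions. Unlabelled norms are $L^2$ norms or $L^2$ operator norms for the metric $g$. For a symmetric 2-tensor $h$, we set $\|h\|_{C^0}=\sup_{|v|_g=1}|h(v,v)|$. Hölder norms $C^r$, $r>0$, are taken in a fixed atlas.

Constants $c,C>0$, including those implicit in $\asymp$ and $O(\cdot)$, depend only on $(\mathcal M,g)$ and $r$. Upper bounds hold for $\Lambda\ge2$, and lower bounds for $\Lambda\ge\Lambda_0(g)$.

### 2.2 Admissible Multipliers

**Definition 2.1 (Stability constant).** For $1\le J\le\infty$, let $\mathcal A(\Lambda,J)$ be the set of real $m\in C^2[0,\infty)$ such that
$$m=0\ \text{on }[\Lambda,\infty),\qquad \Lambda|m'|\le1,\qquad \Lambda^2|m''|\le J .$$
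With the operators acting on 1-forms, put
$$K_r(g;\Lambda,J)=\sup\frac{\|m(\Delta_{\tilde g})-m(\Delta_g)\|}{\|\tilde g-g\|_{C^r}},$$
where $m\in\mathcal A(\Lambda,J)$ and $\tilde g$ is a smooth metric with $0<\|\tilde g-g\|_{C^0}\le\frac12$. We call $g$ *$C^r$-stable* if $\sup_\Lambda K_r(g;\Lambda,\infty)<\infty$.

By uniform approximation, the case $J=\infty$ covers all $\Lambda^{-1}$-Lipschitz multipliers supported in $[0,\Lambda]$. Vanishing at the cutoff is necessary in the absence of a gap, since otherwise the layer jumps when an eigenvalue crosses $\Lambda$.

The normalization is dictated by rescaling. The metric $(1+\varepsilon)^{-1}g$ has Laplacian $(1+\varepsilon)\Delta_g$, so the layer changes at rate $\lambda m'(\lambda)$ on the eigenspace of $\lambda$. Take $m(\lambda)=m_0(\lambda/\Lambda)$ for a fixed small profile with $m_0'\neq0$ on $[\frac14,\frac12]$. Weyl's law gives an eigenvalue in $[\Lambda/4,\Lambda/2]$, and therefore
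$$K_r(g;\Lambda,J)\ge c. \tag{2.1}$$

### 2.3 Derivatives of the Functional Calculus

Let $A$ be a compact self-adjoint operator with eigenprojections $P_x$. For smooth $u$, set
$$\mathcal D_u^A(V)=\sum_{x,y}u^{[1]}(x,y)P_xVP_y,\qquad u^{[1]}(x,y)=\frac{u(x)-u(y)}{x-y},\quad u^{[1]}(x,x)=u'(x).$$
For the functions used below and self-adjoint $V$, this is the derivative of $u(A+sV)$ at $s=0$. We have $\mathcal D^A_u(XVY)=X\mathcal D^A_u(V)Y$ whenever $X$ and $Y$ commute with $A$. We use two published facts.

- **(F1)** The Schur multiplier norm of a matrix $k(x,y)$ is the infimum of $\sup\|\alpha_x\|\sup\|\beta_y\|$ over Hilbert space factorizations $k(x,y)=\langle\alpha_x,\beta_y\rangle$. The same number bounds its action on matrices with operator entries [19, Chapter 5].
- **(F2)** For bounded self-adjoint $A,A'$ and $2\le p<\infty$, the Schatten norms satisfy $\|u(A)-u(A')\|_{S^p}\le Cp\,\mathrm{Lip}(u)\|A-A'\|_{S^p}$, with an absolute constant [6].

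Differentiate (F2) on $n\times n$ matrices with $p=2+\log n$, and then apply (F1). If $A$ has at most $n$ distinct eigenvalues, of any multiplicities, this gives
$$\|\mathcal D_u^A(V)\|\le C\log(2+n)\,\|u'\|_\infty\|V\|. \tag{2.2}$$

## 3 Upper Bounds under Metric Perturbations

This section reduces the variation of a layer to one Schur multiplier applied to a multiplication operator. We estimate it first on a general manifold and then on symmetric spaces. We work on the space $\mathcal H$ of $L^2$ forms of all degrees, which can only increase the norms.

### 3.1 Band-Limited Multipliers

The first two estimates below are operator Bernstein inequalities of the kind surveyed in [1].

**Lemma 3.1 (Band-limited estimates).** *Let $u$ be a real Schwartz function with $\operatorname{supp}\hat u\subset[-\sigma,\sigma]$. Then*
$$\|\mathcal D^A_u(V)\|\le2\sigma\|u\|_\infty\|V\|, \tag{3.1}$$
$$\|u(A+V)-u(A)-\mathcal D^A_u(V)\|\le\sigma^2\|u\|_\infty\|V\|^2\quad\text{if }V=V^*, \tag{3.2}$$
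$$\|\mathcal D^A_u(V)-u'(A)V\|\le C\sigma^2\|u\|_\infty\|[A,V]\|. \tag{3.3}$$

*Proof.* Let $V=V^*$. By Fourier inversion, $s\mapsto u(A+sV)$ extends to an entire function of exponential type at most $\sigma\|V\|$. It is bounded by $\|u\|_\infty$ on the real line. Bernstein's inequality bounds its $k$-th derivative by $(\sigma\|V\|)^k\|u\|_\infty$. This gives (3.2), and it gives (3.1) after splitting a general $V$ into real and imaginary parts.

The operator in (3.3) is $\sum k_x(y)P_x[V,A]P_y$, where
$$k_x(y)=\frac{u(y)-u(x)-u'(x)(y-x)}{(y-x)^2}.$$
The function $k_x$ is entire of type at most $\sigma$, and $|k_x(y)|\le\|u\|_\infty\min\{\sigma^2,2\sigma/|y-x|\}$. It therefore lies in the Paley–Wiener space, with $L^2$ norm at most $C\sigma^{3/2}\|u\|_\infty$. Evaluation at $y$ is the inner product with a reproducing kernel of norm $(\sigma/\pi)^{1/2}$. Now apply (F1). ∎

### 3.2 Linearization in the Metric

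Put $\hbar=\Lambda^{-1/2}$, $\varepsilon=\|\tilde g-g\|_{C^0}$ and $R=(1+\hbar^2\Delta_g)^{-1}$. Tildes denote the corresponding objects for $\tilde g$.

As in [2], write $\langle\cdot,\cdot\rangle_{L^2(\tilde g)}=\langle B\cdot,\cdot\rangle_{L^2(g)}$ with a positive bundle endomorphism $B$, so that $\tilde\delta=B^{-1}\delta B$. Set $b=1-B^{-1}$. Pointwise, $b$ is a smooth function of $\tilde g-g$ that vanishes at zero. Hence
$$\|b\|_{C^r}\le C\|\tilde g-g\|_{C^r}\qquad(0\le r<1).$$
The operator $\hat R=B^{1/2}\tilde RB^{-1/2}$ is self-adjoint on $\mathcal H$.

**Lemma 3.2 (Resolvent expansion).** *There are contractions $X_i,Y_i$ commuting with $R$ such that, uniformly in $\Lambda$,*
$$\hat R-R=\sum_{i=1}^6X_ibY_i+O(\varepsilon^2).$$

*Proof.* Let $Z=(1+i\hbar(\mathrm d+\delta))^{-1}$. The ranges of $\mathrm d$ and $\delta$ are orthogonal, so $Z$, $\hbar\delta Z$, $\hbar Z\delta$ and $\hbar Z\mathrm d$ are contractions. They commute with $R$. Their counterparts for $\tilde g$ are uniformly bounded on $\mathcal H$.

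Since $\tilde\delta-\delta=\tilde\delta b-b\delta$, the resolvent identity gives
$$\tilde Z-Z=-i(\hbar\tilde Z\tilde\delta)\,b\,Z+i\tilde Z\,b\,(\hbar\delta Z)=O(\varepsilon). \tag{3.4}$$
Multiply (3.4) on the right by $\hbar\mathrm d$. The operator $\hbar^2\delta Z\mathrm d=\hbar^2\delta\mathrm dR$ is a contraction, so $\hbar(\tilde Z-Z)\mathrm d=O(\varepsilon)$. The identity $i\hbar Z\delta=1-Z-i\hbar Z\mathrm d$ then shows that $\hbar\tilde Z\tilde\delta-\hbar Z\delta=O(\varepsilon)$.

We may therefore drop the tildes in the middle expression of (3.4), at a cost of $O(\varepsilon^2)$. Since $R$ is the average of $Z$ over the parameters $\pm\hbar$, this expands $\tilde R-R$ into four terms. The remaining two come from $B^{\pm1/2}=1\pm b/2+O(\varepsilon^2)$. ∎

Let $m\in\mathcal A(\Lambda,J)$, and put $f(x)=m(\Lambda(x^{-1}-1))$ on $(0,1]$. By higher-order reflection at $1$, extend $f$ to a $C^2$ function supported in $[\frac12,2]$ with $|f'|\le C$ and $|f''|\le CJ$. Then
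$$m(\Delta_g)=f(R),\qquad m(\Delta_{\tilde g})=B^{-1/2}f(\hat R)B^{1/2}=f(\hat R)+O(\varepsilon). \tag{3.5}$$
Take a Littlewood–Paley decomposition $f=\sum_{j\ge0}f_j$ with $\operatorname{supp}\hat f_j\subset[-2^{j+1},2^{j+1}]$, and write $f_{\le n}$ for its partial sums. The standard estimates are
$$\|f_j\|_\infty\le C2^{-j}\min\{1,J2^{-j}\},\qquad\|f_{\le n}'\|_\infty\le C. \tag{3.6}$$

**Lemma 3.3 (Reduction to a multiplication operator).** *If $2^{-n-1}<\varepsilon\le2^{-n}$, then*
$$\|m(\Delta_{\tilde g})-m(\Delta_g)\|\le C\varepsilon+6\,\|\mathcal D^R_{f_{\le n}}(b)\|.$$

*Proof.* Replacing $f$ by $f_{\le n}$ in (3.5) costs $O(\varepsilon)$. By (3.2) and (3.6), replacing $f_{\le n}(\hat R)-f_{\le n}(R)$ by $\mathcal D^R_{f_{\le n}}(\hat R-R)$ costs at most $C\sum_{j\le n}2^j\varepsilon^2\le C\varepsilon$. Now insert Lemma 3.2. By (3.1), its remainder contributes at most $C(n+1)\varepsilon^2\le C\varepsilon$. ∎

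### 3.3 Bounds Valid at Every Metric

**Theorem 3.4 (General upper bounds).** *For every $g$ and every $r>0$,*
$$K_0(g;\Lambda,J)\le C\log(2+\min\{J,\Lambda\}),\qquad K_r(g;\Lambda,J)\le C\log\Big(2+\frac{\min\{J,\Lambda\}}{\sqrt\Lambda}\Big).$$

*Proof.* Lemma 3.3, (3.1) and (3.6) give
$$K_0\le C\sum_{j\ge0}\min\{1,J2^{-j}\}\le C\log(2+J).$$

We next show that $K_0\le C\log\Lambda$. We may assume $\|\hat R-R\|\le\frac18$, since otherwise $\varepsilon\ge c$ and the bound is trivial. Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi=0$ on $[0,\frac14]$, $0\le\chi\le\frac12$ on $[0,\frac12]$, and $\chi(x)=x$ on $[\frac12,1]$. Then $f\circ\chi=f$ on $[0,1]$.

The operator $\chi(\hat R)-\chi(R)$ has norm $O(\varepsilon)$. By the min–max principle and Weyl's law, its rank is at most $C\Lambda^{d/2}$. Apply (F2) to $\chi(\hat R)$ and $\chi(R)$ with $p=2+\log\Lambda$. This gives $\|f(\hat R)-f(R)\|\le C\varepsilon\log\Lambda$.

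Since $K_r\le CK_0$, it remains to prove $K_r\le C\log(2+J\hbar)$. It suffices to treat $0<r<1$. Let $a$ be a bundle endomorphism with $\|a\|_{C^0}\le1$ and $\|a\|_{C^1}\le N$, where $N\ge1$. The Weitzenböck formula gives
$$|\langle[\Delta_g,a]\omega,\eta\rangle|\le CN\big(\|\omega\|_{H^1}\|\eta\|+\|\omega\|\|\eta\|_{H^1}\big).$$
Since $\|R\|_{L^2\to H^1}\le C/\hbar$, the commutator $[R,a]=-\hbar^2R[\Delta_g,a]R$ has norm at most $C\hbar N$.

Use (3.3) for the indices with $2^j\hbar N\le1$, and (3.1) for the others. The leading terms $f_j'(R)a$ from (3.3) add up to a partial sum, which is bounded by (3.6). Thus, uniformly in $n$,
$$\|\mathcal D^R_{f_{\le n}}(a)\|\le C+C\!\!\sum_{2^j\hbar N\le1}\!\!2^j\hbar N+C\!\!\sum_{2^j\hbar N>1}\!\!\min\{1,J2^{-j}\}\le C\log(2+J\hbar N).$$
By mollification, $b=\sum_{k\ge0}b_k$ with $\|b_k\|_{C^0}+2^{-k}\|b_k\|_{C^1}\le C2^{-kr}\|b\|_{C^r}$. Lemma 3.3 now gives
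$$K_r\le C\sum_{k\ge0}2^{-kr}\log(2+J\hbar2^k)\le C\log(2+J\hbar).\qquad∎$$

### 3.4 Stability of Symmetric Spaces

**Theorem 3.5 (A slope bound suffices on symmetric spaces).** *Suppose that $(\mathcal M,g)$ is finitely covered by a compact symmetric space, such as a flat torus or a round sphere. Then $K_r(g;\Lambda,J)\asymp1$ for every $r>0$, uniformly in $\Lambda$ and $J\le\infty$.*

*Proof.* The lower bound is (2.1). For the upper bound we may take $0<r<1$. By lifting metrics and forms, we may also assume that $\mathcal M$ itself is symmetric.

There is then a compact connected group $\mathbf G$ of isometries whose Casimir operator acts on forms as $\Delta_g$ [15]. Consequently $R$ is scalar on each isotypic component $\mathcal H_\mu$, where $\mu$ denotes the highest weight. On a torus, $\mathbf G$ is the translation group and $\mu$ is the Fourier frequency.

Embed $\mathbf G$ in a unitary group $U(q)$. Let $k_N$ be the probability density on $\mathbf G$ proportional to
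$$\big(1+q^{-1}\operatorname{Re}\operatorname{tr}a\big)^N=\Big(2-\frac{\|a-1\|_{\mathrm{HS}}^2}{2q}\Big)^N.$$
Its $r$-th moment about the identity is $O(N^{-r/2})$. Hence $b^{(N)}=\int k_N(a)\,(a\cdot b)\,da$ satisfies $\|b-b^{(N)}\|_{C^0}\le CN^{-r/2}\|b\|_{C^r}$.

Put $b_0=b^{(1)}$ and $b_k=b^{(2^k)}-b^{(2^{k-1})}$. Then $b=\sum b_k$ and $\|b_k\|_{C^0}\le C2^{-kr/2}\|b\|_{C^r}$. The function $k_N$ is a polynomial of degree $N$ in the entries of $a$ and $\bar a$. So the translates of $b_k$ span a finite-dimensional representation $W_k$ whose weights have length at most $C2^k$.

Pointwise multiplication $W_k\otimes\mathcal H_\mu\to\mathcal H$ is equivariant. Every highest weight of this tensor product is $\mu$ plus a weight of $W_k$. Thus $b_k$ connects $\mathcal H_\mu$ to $\mathcal H_{\mu'}$ only if $|\mu-\mu'|\le C2^k$.

Tile the weight space by cubes of side $C2^k$, indexed by $I\in\mathbb Z^{\operatorname{rk}\mathbf G}$, and let $P_I$ be the corresponding projections. Then
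$$\mathcal D^R_{f_{\le n}}(b_k)=\sum_{e\in\{-1,0,1\}^{\operatorname{rk}\mathbf G}}\ \sum_I\mathcal D^R_{f_{\le n}}(P_{I+e}b_kP_I).$$
For fixed $e$, the summands have orthogonal domains and orthogonal ranges. Each involves at most $C2^{k\operatorname{rk}\mathbf G}$ distinct eigenvalues of $R$. By (2.2) and (3.6), the whole sum has norm at most $C(k+1)\|b_k\|_{C^0}$. Sum over $k$ and apply Lemma 3.3. ∎

**Discussion.** The logarithm in Theorem 3.4 counts all eigenvalues below the cutoff. On a symmetric space, a selection rule replaces this count by the number of eigenvalues that one frequency band of the perturbation can couple.

## 4 Lower Bounds from Wave Packets

This section constructs an unstable signal on the line and transfers it to the Hodge Laplacian along a geodesic. The first application is the exact order of $K_0$.

### 4.1 A One-Dimensional Commutator

For a trigonometric polynomial $\Phi(\theta)=\sum c_ke^{-ik\theta}$ and a function $G$ on $\{0,\dots,N\}$, define the matrix
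$$\mathcal C(\Phi,G)=\big(c_{a-a'}(G(a)-G(a'))\big)_{0\le a,a'\le N}.$$
It is the commutator of a diagonal matrix with a Toeplitz matrix, so
$$\|\mathcal C(\Phi,G)-\mathcal C(\Phi,\Gamma)\|\le2\|\Phi\|_\infty\max|G-\Gamma|. \tag{4.1}$$

The next proof uses the fact that partial Riesz products behave like an $\ell^1$ basis in $L^1$. General results of this kind are in [3]; we prove the case we need.

**Lemma 4.1 (Logarithmic commutator).** *For each integer $N\ge1$ there are a real trigonometric polynomial $\Phi$ of degree at most $2N$ with $|\Phi|,|\Phi'|\le1$, and a 1-Lipschitz function $G:\mathbb R\to\mathbb R$ with $G(0)=0$, such that*
$$\|\mathcal C(\Phi,G)\|\ge c\log N-C.$$

*Proof.* Integrals are over the circle with normalized measure. Let $Q\ge5$ be an absolute integer, fixed below, and let $n=\lfloor\log_QN\rfloor$. We may assume $n\ge1$. For $0\le j<n$, put
$$p_j=1+\cos Q^j\theta,\qquad\rho_j=\prod_{i<j}p_i,\qquad e_j=\rho_j\cos Q^j\theta.$$

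*Choice of signs.* If the $t_i$ are trigonometric polynomials of degree at most 2, the mean of $\prod_it_i(Q^i\theta)$ is the product of their means. In particular $\|e_j\|_1\ge\int\rho_j\cos^2Q^j\theta=\frac12$. Since $\sqrt{1+x}\le1+x/2-x^2/16$ on $[-1,1]$, for $j\le l$ we also get
$$\int|e_je_l|^{1/2}\le\int\rho_j\prod_{j\le i<l}\sqrt{p_i}\le(31/32)^{l-j}.$$
By the Cauchy–Schwarz inequality,
$$\frac n2\le\int\max_j|e_j|^{1/2}\sum_j|e_j|^{1/2}\le\big\|\max_j|e_j|\big\|_1^{1/2}(63n)^{1/2}.$$
The average of $|\sum s_je_j|$ over signs $s_j=\pm1$ is pointwise at least $\max_j|e_j|$. We can therefore fix signs with $\|\sum s_je_j\|_1\ge n/252$.

*Passage to a primitive.* Let $W_j$ be the mean-zero primitive of $p_j'\prod_{i\ne j}p_i$. Telescoping gives
$$W_j'-e_j'=\sum_{l>j}\rho_jp_j'\Big(\prod_{j<i<l}p_i\Big)\cos Q^l\theta-\rho_j'\cos Q^j\theta.$$
The $l$-th summand has $L^1$ norm at most $Q^j$ and frequencies of modulus at least $Q^l/2$. The last term has $L^1$ norm at most $2Q^{j-1}$ and frequencies of modulus at least $Q^j/2$.

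Bohr's inequality states that $\|v\|_1\le Ck^{-1}\|v'\|_1$ if $v$ has no frequencies in $(-k,k)$. It yields $\|W_j-e_j\|_1\le C/Q$. Fix $Q$ so large that $W=\sum s_jW_j$ satisfies $\|W\|_1\ge n/504$.

*Construction of $G$ and $\Phi$.* On the set $\mathcal E=\{\sum_{j<n}a_jQ^j:a_j\in\{0,1\}\}\subset[0,N]$, define $G(a)=\frac12\sum s_ja_jQ^j$. Comparing the highest differing digits shows that its Lipschitz constant is at most $Q/(2Q-4)\le1$. Extend $G$ to a 1-Lipschitz function on $\mathbb R$. Expanding the products gives
$$2^{-n}\sum_{a,a'\in\mathcal E}(G(a)-G(a'))e^{i(a-a')\theta}=\frac{W'(\theta)}{2i}.$$
Testing on the normalized indicator of $\mathcal E$ therefore shows that $\|\mathcal C(\Phi,G)\|\ge\frac12|\int\Phi'W|$.

The de la Vallée Poussin kernel has degree at most $2N$, has $L^1$ norm at most 3, and reproduces $W$. Convolve it with $\operatorname{sgn}W$ and subtract the mean. Let $\Phi$ be a small absolute multiple of the mean-zero primitive of the result. Then $|\Phi|,|\Phi'|\le1$ and $\int\Phi'W=c\|W\|_1$. ∎

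### 4.2 Transference

The following argument is in the spirit of Coifman and Weiss [8]. It uses only expectation values, and requires no orthogonality between the states at different times.

**Lemma 4.2 (Transference along an orbit).** *Let $H=H^*$ and $V$ act on a finite-dimensional Hilbert space. Let $\|w\|=1$, $w_t=e^{-itH}w$ and $\ell>0$. Put*
$$F_\alpha(y)=\ell^{-1}\Phi(\ell y+\alpha),\qquad\Gamma(a)=\ell^{-1}\int_0^{a\ell}\langle Vw_t,w_t\rangle\,dt.$$
*Then $\max_\alpha\|\mathcal D^H_{F_\alpha}(V)\|\ge\|\mathcal C(\Phi,\Gamma)\|$.*

*Proof.* By Duhamel's formula, $\mathcal D^H_{F_\alpha}(V)=\sum_ke^{-ik\alpha}X_k$, where
$$X_k=-ic_k\ell^{-1}\int_0^{k\ell}e^{-i(k\ell-s)H}Ve^{-isH}\,ds.$$
The block Toeplitz matrix $(X_{a-a'})$ has norm at most the supremum norm of this symbol. Compress it by the isometry $(z_a)\mapsto(z_aw_{a\ell})$. The resulting entries are
$$\langle X_{a-a'}w_{a'\ell},w_{a\ell}\rangle=-ic_{a-a'}(\Gamma(a)-\Gamma(a')).\qquad∎$$

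### 4.3 Localization along a Geodesic

It is classical that wave packets follow trajectories for logarithmically long times [10]. We need a version with an adjustable time scale, which we obtain by the modulated energy method (compare [4]).

**Lemma 4.3 (Wave packets).** *Let $\gamma$ be a unit-speed geodesic, $0<T\le1$ and $\nu T\ge1$. There is a smooth function $w$ with $\|w\|=1$ such that $w_t=e^{-itL/(2\nu)}w$ satisfies, for $t\ge0$,*
$$\|(\nu^{-2}L-1)w_t\|\le\frac C{\sqrt{\nu T}},\qquad\|\operatorname{dist}(\cdot,\gamma(t))\,w_t\|\le\frac{CT}{\sqrt{\nu T}}\,e^{Ct/T}.$$

*Proof.* Let $S_t(x)$ be $\langle\exp_{\gamma(t)}^{-1}x,\dot\gamma(t)\rangle$ times a fixed smooth cutoff in the distance to $\gamma(t)$. Its derivatives are bounded uniformly in $\gamma$ and $t$. Let $q_t(x)=q(x,\gamma(t))$, where $q$ is smooth, equals the squared distance near the diagonal, and is positive elsewhere. Put $\Psi=\partial_tS+\frac12|\nabla S|^2$.

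We have $\nabla S_t(\gamma(t))=\dot\gamma(t)$. Differentiating this along $\gamma$ and using the geodesic equation gives $\nabla\Psi_t(\gamma(t))=0$. These two identities and the first variation formula give
$$|\nabla\Psi|^2+|\nabla q|^2+|\partial_tq+\nabla S\cdot\nabla q|\le Cq. \tag{4.2}$$

Write $w_t=e^{i\nu S_t}v_t$. From
$$e^{-i\nu S}L(e^{i\nu S}v)=Lv-2i\nu\nabla S\cdot\nabla v+i\nu(LS)v+\nu^2|\nabla S|^2v \tag{4.3}$$
we obtain
$$\partial_tv=-\frac i{2\nu}Lv-\nabla S\cdot\nabla v+\frac12(LS)v-i\nu\Psi v.$$
Set $E_1=\nu^{-2}\|\nabla v\|^2$ and $E_2=\int q|v|^2$. In $E_1'$, the term with $Lv$ contributes nothing, and $\Psi$ enters only through $\nabla\Psi$. Integration by parts and (4.2) give
$$E_1'\le C\big(E_1+\nu^{-2}+\sqrt{E_1E_2}\big),$$
$$E_2'=\int(\partial_tq+\nabla S\cdot\nabla q)|v|^2+\nu^{-1}\operatorname{Im}\int\bar v\,\nabla q\cdot\nabla v\le C\big(E_2+\sqrt{E_1E_2}\big).$$
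Thus $E=E_1+T^{-2}E_2+\nu^{-2}$ satisfies $E'\le CE/T$.

Choose $v_0$ to be a normalized smooth bump at $\gamma(0)$ of width $c\sqrt{T/\nu}$. Then $E(0)\le C/(\nu T)$, and Gronwall's inequality gives the second estimate. The left side of the first estimate is independent of $t$. At $t=0$ the bound follows from (4.3), because $|\nabla S_0|^2=1+O(\sqrt{T/\nu})$ on the support of $v_0$. ∎

### 4.4 From Geodesic Signals to Unstable Layers

Put $\nu=\sqrt\Lambda/2$, and let $C_0$ be a sufficiently large constant depending only on $g$.

**Proposition 4.4 (Tracking implies instability).** *Let $N,\Phi,G$ be as in Lemma 4.1. Let $\ell\ge1/\nu$ and $C_0/\nu\le T\le1$. For a real $\varphi\in C^\infty(\mathcal M)$ and a unit-speed geodesic $\gamma$, set*
$$\eta_1=\max_{0\le a\le N}\Big|\ell^{-1}\int_0^{a\ell}\varphi(\gamma(t))\,dt-G(a)\Big|,\qquad\eta_2=N\,\frac{\|\varphi\|_\infty+T\|\nabla\varphi\|_\infty}{\sqrt{\nu T}}\,e^{C_0N\ell/T}.$$
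*Let $g_\varepsilon=e^{-\varepsilon\varphi}g$. There is a smooth $m\in\mathcal A(\Lambda,\nu\ell N)$, supported in $[\Lambda/16,\Lambda]$, such that on 1-forms*
$$\liminf_{\varepsilon\downarrow0}\frac{\|m(\Delta_{g_\varepsilon})-m(\Delta_g)\|}{\varepsilon}\ge c\log N-C(1+\eta_1+\eta_2).$$

*Proof. Reduction to functions.* The scalar Laplacian $L_\varepsilon$ of $g_\varepsilon$ and its derivative at $\varepsilon=0$ are
$$L_\varepsilon=e^{\varepsilon\varphi}\Big(L+\varepsilon\tfrac{d-2}2\nabla\varphi\cdot\nabla\Big),\qquad\dot L=\varphi L+\tfrac{d-2}2\nabla\varphi\cdot\nabla.$$
Let $\Pi$ be the spectral projection of $L$ onto $[\nu^2/2,2\nu^2]=[\Lambda/8,\Lambda/2]$. The map $U=\mathrm dL^{-1/2}$ is an isometry from $\operatorname{ran}\Pi$ into the 1-forms. Since $\Delta_{g_\varepsilon}\mathrm d=\mathrm dL_\varepsilon$,
$$U^*m(\Delta_{g_\varepsilon})U=L^{1/2}\,\Pi m(L_\varepsilon)\Pi\,L^{-1/2}. \tag{4.4}$$
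If $m$ is smooth with compact support and $Le=\lambda e$, then
$$(m(L_\varepsilon)-m(L))e=m^{[1]}(L_\varepsilon,\lambda)(L_\varepsilon-L)e.$$
Lemma 3.2 gives norm resolvent convergence, so $m^{[1]}(L_\varepsilon,\lambda)\to m^{[1]}(L,\lambda)$. On $\operatorname{ran}\Pi$, the operator $L^{1/2}$ has condition number at most 2. The limit inferior in the statement is therefore at least
$$\tfrac12\|\mathcal D^L_m(\Pi\dot L\Pi)\|. \tag{4.5}$$

*The signal.* On $\operatorname{ran}\Pi$, put $H=L/(2\nu)$ and $V=\nu^{-2}\Pi\dot L\Pi$. Take $w$ from Lemma 4.3 and set $z=\Pi w/\|\Pi w\|$ and $z_t=e^{-itH}z$. The first estimate of that lemma and the choice of $C_0$ give
$$\|z_t-w_t\|+\|(\nu^{-2}L-1)z_t\|\le C(\nu T)^{-1/2},\qquad\|\nabla z_t\|\le\sqrt2\,\nu.$$
Together with the second estimate, these yield
$$|\langle Vz_t,z_t\rangle-\varphi(\gamma(t))|\le C\eta_2/N\qquad(0\le t\le N\ell).$$
The function $\Gamma$ associated with $z$ thus satisfies $\max|\Gamma-G|\le\eta_1+C\eta_2$. By Lemmas 4.1 and 4.2 and (4.1), some $F=F_\alpha$ has
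$$\|\mathcal D^H_F(V)\|\ge c\log N-C(1+\eta_1+\eta_2).$$

*The multiplier.* Fix $\chi\in C_c^\infty(\frac1{16},1)$ equal to 1 near $[\frac18,\frac12]$, and put
$$m(\lambda)=c_1\nu^{-1}\chi(\lambda/\Lambda)\,F\big(\lambda/(2\nu)\big).$$
We have $|F|\le\nu$ and $|F'|\le1$, and Bernstein's inequality gives $|F''|\le2N\ell$. Since $\Lambda/(2\nu)=2\nu$, a small absolute $c_1$ ensures $m\in\mathcal A(\Lambda,\nu\ell N)$. Finally, $\mathcal D^L_m(\Pi\dot L\Pi)=\frac{c_1}2\mathcal D^H_F(V)$. Insert this in (4.5). ∎

### 4.5 The Exact Order for Uniformly Small Perturbations

**Theorem 4.5 (Sharp $C^0$ stability).** *At every metric,*
$$K_0(g;\Lambda,J)\asymp\log(2+\min\{J,\Lambda\}).$$

*Proof.* The upper bound is Theorem 3.4. Fix $T_0\le1$ smaller than half the injectivity radius, and choose
$$N=\big\lfloor\min\{J,T_0\nu\}^{1/4}\big\rfloor,\qquad\ell=N^3/\nu,\qquad T=N\ell\le T_0.$$
By (2.1), we may assume that $N$ is large.

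In normal coordinates, let $\gamma$ be the first coordinate axis and set $\varphi(x)=\zeta(x)G_*'(x_1/\ell)$. Here $G_*$ is a mollification of $G$ at unit scale, and $0\le\zeta\le1$ is a fixed cutoff equal to 1 on the ball of radius $T_0$. Then $\|\varphi\|_\infty\le1$ and $T\|\nabla\varphi\|_\infty\le CN$. Also $\nu T=\nu\ell N=N^4\le J$.

Hence $\eta_1,\eta_2\le C$, and Proposition 4.4 gives $K_0\ge c\log N-C$. ∎

## 5 Instability under Chaotic Geodesic Flow

In Theorem 4.5 the signal is written directly into $\varphi$, which makes its $C^r$ norms large. This section keeps $\varphi$ fixed and produces the signal by the choice of geodesic.

### 5.1 Horseshoes and Steering

Let $\phi_t$ be the geodesic flow on the unit tangent bundle, and let $\sigma$ be the shift on $\Sigma=\{0,1\}^{\mathbb Z}$.

**Definition 5.1 (Horseshoe).** The flow *has a horseshoe* if there are a Hölder injection $\pi$ of $\Sigma$ into a compact local transversal and a Hölder function $\tau:\Sigma\to(0,\infty)$ such that $\phi_{\tau(x)}\pi(x)=\pi(\sigma x)$.

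By the Smale–Birkhoff theorem, this holds whenever a hyperbolic closed orbit has a transverse homoclinic orbit [17]. It therefore holds for:

- every metric of negative curvature [17];
- every metric on a surface of negative Euler characteristic, since the topological entropy is then positive [13] and Katok's theorem applies [16];
- a $C^2$-open and $C^2$-dense set of smooth metrics on every closed manifold of dimension at least two, by Contreras's theorem that such a set of metrics has a nontrivial hyperbolic basic set [11].

**Lemma 5.2 (One function produces every signal).** *Suppose that the flow has a horseshoe. There are $\varphi\in C^\infty(\mathcal M)$ and $C$ with the following property. For every 1-Lipschitz $G$ with $G(0)=0$, some unit-speed geodesic $\gamma$ satisfies*
$$\Big|\int_0^t\varphi(\gamma(s))\,ds-G(t)\Big|\le C\qquad\text{for all }t\ge0.$$

*Proof.* The horseshoe contains infinitely many closed orbits, and at most two of them project to the same subset of $\mathcal M$. So we can choose periodic words $u_+,u_-$ whose closed geodesics have different images. Their normalized arclength measures are linearly independent. Hence some smooth $\varphi$ has average $2$ on the first and $-2$ on the second.

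Let $\gamma_x$ be the geodesic with initial vector $\pi(x)$. Both $\tau$ and $\psi(x)=\int_0^{\tau(x)}\varphi(\gamma_x(s))\,ds$ are Hölder. If two sequences agree in positions $0,\dots,p-1$, their length-$p$ Birkhoff sums of $\tau$, and of $\psi$, therefore differ by at most a constant $C_1$ independent of $p$.

Fix $k$ large, and let $U_\pm$ be the block formed by $k$ copies of $u_\pm$. Let $\tau_\pm$ be the time taken by one copy of $u_\pm$ on its periodic orbit. Wherever $U_\pm$ occurs, its duration is $k\tau_\pm+O(1)$ and its integral of $\varphi$ is $\pm2k\tau_\pm+O(1)$. So the integral over $U_+$ is at least its duration, and the integral over $U_-$ is at most minus its duration.

Consider a sequence that is zero in negative positions and starts with $n$ such blocks, ending at time $t_n$. Put
$$\Xi_n=\int_0^{t_n}\varphi(\gamma_x(s))\,ds-G(t_n).$$
As $G$ is 1-Lipschitz, we have $\Xi_{n+1}\ge\Xi_n$ if the next block is $U_+$, and $\Xi_{n+1}\le\Xi_n$ if it is $U_-$. In both cases $|\Xi_{n+1}-\Xi_n|\le C_2$. Moreover, the first $n$ blocks determine $\Xi_n$ to within $2C_1$.

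Choose the blocks recursively. Compute $\Xi_n$ with the remaining positions provisionally filled by zeros. Append $U_+$ if the result is negative, and $U_-$ otherwise. For the final sequence, $\Xi_n$ cannot increase when it exceeds $2C_1$, and cannot decrease when it is below $-2C_1$. Since $\Xi_0=0$, we get $|\Xi_n|\le2C_1+C_2$. The blocks have bounded duration, so the estimate extends to all $t$. ∎

### 5.2 Main Instability Theorem

**Theorem 5.3 (Horseshoes force a loss under smooth perturbations).** *Suppose that the geodesic flow of $g$ has a horseshoe. For every $r>0$,*
$$K_r(g;\Lambda,J)\ge c\log\Big(2+\min\Big\{\frac J{\sqrt\Lambda},\log\Lambda\Big\}\Big).$$
*In particular $K_r(g;\Lambda,\infty)\ge c\log\log\Lambda$, and*
$$K_r(g;\Lambda,J)\asymp\log\big(2+J/\sqrt\Lambda\big)\qquad\text{for }1\le J\le\sqrt\Lambda\log\Lambda.$$

*Proof.* Fix $\varphi$ from Lemma 5.2, so that $\|g_\varepsilon-g\|_{C^r}\le C\varepsilon$. Apply Proposition 4.4 with
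$$\ell=T=1,\qquad N=\Big\lfloor\min\Big\{\frac J\nu,\frac{\log\nu}{4C_0}\Big\}\Big\rfloor.$$
By (2.1), we may assume that $N$ is large. Lemma 5.2 provides a geodesic with $\eta_1\le C$. We also have $\eta_2\le CN\nu^{-1/4}\le C$ and $\nu\ell N\le J$. Hence $K_r\ge c\log N-C$. The matching upper bound is Theorem 3.4. ∎

**Corollary 5.4 (A single unstable multiplier).** *Under the same hypothesis, there are $\varphi\in C^\infty(\mathcal M)$ and $m\in C^\infty[0,\infty)$ with $|m|+(1+\lambda)|m'|\le1$ such that*
$$\limsup_{\varepsilon\downarrow0}\varepsilon^{-1}\|m(\Delta_{e^{-\varepsilon\varphi}g})-m(\Delta_g)\|=\infty.$$
*The layer defined by the same $m$ is Lipschitz at every compact symmetric metric, with respect to every $C^r$ norm with $r>0$.*

*Proof.* For large $k$, let $m_k$ be the multiplier from the preceding proof with $\Lambda=32^k$ and $J=\infty$. These multipliers have disjoint supports. For real $a\in\ell^1$, the function $m_a=\sum a_km_k$ is smooth and satisfies $|m_a|+(1+\lambda)|m_a'|\le3\|a\|_1$.

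For $0<\varepsilon\le1$, the linear map $a\mapsto\varepsilon^{-1}(m_a(\Delta_{g_\varepsilon})-m_a(\Delta_g))$ has norm at most $C/\varepsilon$. These maps are not uniformly bounded. By the Banach–Steinhaus theorem they are unbounded at some $a$, which we normalize. The last assertion follows by summing Theorem 3.5 over $k$. ∎

**Corollary 5.5 (Surfaces).** *Let $r>0$. A closed surface carries a $C^r$-stable metric if and only if its Euler characteristic is nonnegative.*

*Proof.* If the Euler characteristic is nonnegative, the surface has a metric finitely covered by a round sphere or a flat torus, and Theorem 3.5 applies. Otherwise every metric has a horseshoe, and Theorem 5.3 applies. ∎

### 5.3 Constants That Are Uniform in the Base Metric

The constant in the bound $K_r\le C\log\Lambda$ depends on $g$ only through an eigenvalue count and the comparison of norms, so it is locally uniform in $g$. No bound of smaller order has this property in general.

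**Proposition 5.6 (Full logarithm near the round sphere).** *Let $\mathcal U$ be any $C^\infty$ neighbourhood of the round metric $g_0$ on $S^2$. For every $r$,*
$$\sup_{g\in\mathcal U}K_r(g;\Lambda,\infty)\ge c\log\Lambda.$$

*Proof.* Choose $\lambda=p(p+1)\in[\Lambda/4,\Lambda/2]$. Let $\Pi$ project onto the space $E$ of real spherical harmonics of degree $p$, and write $T_\psi=\Pi\psi\Pi$. The multiplication map $\operatorname{Sym}^2E\to C^\infty(S^2)$ is injective [9]. Equivalently, every symmetric operator on $E$ equals $T_\psi$ for some smooth $\psi$.

For $\varphi=4x_3^2-1$, the eigenvalues of $T_\varphi$ are
$$\frac{4(2\lambda-1-2k^2)}{4\lambda-3}-1=1-\frac{2k^2}{p^2}+O(1/p),\qquad|k|\le p.$$
Put $n=\lfloor p/10\rfloor$. At least $2n$ of these eigenvalues exceed $\frac12$, and at least $2n$ lie below $-\frac12$. By mixing their eigenvectors in pairs, we can realize any symmetric $2n\times2n$ matrix of norm at most $\frac12$ as a compression of $T_\varphi$.

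We use the classical example for $|x|$ [12, 18]. Let $A=\operatorname{diag}(2^j)\oplus\operatorname{diag}(-2^j)$, with $1\le j\le n$. Let $V$ be symmetric, with zero diagonal blocks and upper right block $\big(\frac{1_{j\ne k}}{2\pi(j-k)}\big)$. Hilbert's inequality gives $\|V\|\le\frac12$. Take a 1-Lipschitz $u\in C_c^\infty(\mathbb R)$ with $u(\pm2^j)=2^j$.

The upper right block of $\mathcal D^A_u(V)$ has entries at least $1/(6\pi|j-k|)$ for $j\neq k$, so its norm is at least $c\log n$. Realize $V$ as a compression of $T_\varphi$, and choose $\psi$ with $T_\psi=A\oplus0$ in the same basis. For small $t>0$,
$$\|u(T_\psi+tT_\varphi)-u(T_\psi)\|\ge ct\log\Lambda.$$

Set $g_{s,t}=e^{-s(\psi+t\varphi)}g_0$ and $m_s(\mu)=\frac{s\lambda}\Lambda u\big(\frac{\mu-\lambda}{s\lambda}\big)$. For small $s>0$ we have $m_s\in\mathcal A(\Lambda,\infty)$, $g_{s,0}\in\mathcal U$ and $\|g_{s,t}-g_{s,0}\|_{C^r}\le Cst$. First-order perturbation theory for the isolated eigenvalue $\lambda$ gives
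$$s^{-1}\Pi m_s(L_{g_{s,t}})\Pi\longrightarrow\tfrac\lambda\Lambda\,u(T_\psi+tT_\varphi)\qquad(s\to0).$$
Subtract the case $t=0$, and pass to exact 1-forms as in (4.4). ∎

### 5.4 Discussion and Consequences

(i) *The threshold.* At a metric with a horseshoe and for $r>0$, the constants $K_r(g;\Lambda,J(\Lambda))$ stay bounded as $\Lambda\to\infty$ if and only if $J(\Lambda)=O(\sqrt\Lambda)$. A constraint $|m''|\lesssim\Lambda^{-1/2}\sup|m'|$ therefore restores stability at every metric, and no weaker bound on $\sup|m''|$ does so in general.

(ii) *Sobolev norms.* Proposition 4.4 tests only eigenforms with eigenvalues comparable to $\Lambda$. Its lower bound thus also holds in the norms $H^{s-1}\to H^{s+1}$ used in [7], multiplied by the natural factor $\Lambda$. This does not contradict the theorem there, whose constant may depend on $\Lambda$.

(iii) *Size of the loss.* The losses grow very slowly. They limit what can be guaranteed uniformly in the cutoff, but they do not predict large errors at practical cutoffs.

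## 6 Conclusion

The metric stability of a spectral layer depends on the dynamics of the base geometry as well as on the multiplier. A slope bound suffices under Hölder perturbations of the flat torus and of every other compact symmetric space. It fails under smooth perturbations of an open dense set of metrics, and the failure sets in at spectral scale $\sqrt\Lambda$. Under $C^0$ perturbations every metric loses exactly a logarithm.

Two questions are not settled here. At a fixed metric with a horseshoe and for $r>0$, we place $K_r(g;\Lambda,\infty)$ between $\log\log\Lambda$ and $\log\Lambda$, but do not determine its order. Our lower bound stops at the time when wave packets delocalize. We also do not classify the metrics that fall under neither Theorem 3.5 nor Theorem 5.3.
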